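# Transient Gas Networks with Random Loads: What Stationary Probabilistic Constraints Do and Do Not Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a stationary probabilistic constraint guarantees when the loads vary in time and only their distribution at each instant is known. The model is the nonlinear friction-dominated gas flow with one entry at constant pressure and constant compressor ratios outside the cycles. If one load is random, with a continuous distribution, we determine the worst case exactly. The lower pressure bound at its node holds for an expected fraction $\alpha$ of the time or more, under every time dependence, if and only if it holds in the stationary state for the conditional value-at-risk of the load. For log-concave distributions the violation frequency is then at most $\mathrm e$ times the stationary violation probability, and $\mathrm e$ is optimal. For several random loads we prove an explicit bound on general networks, and a bound for the end of a pipeline that pools the loads. The factor $\mathrm e$ holds asymptotically at every node for small fluctuations, if these are nonnegative combinations of independent Gaussian factors and no mean flow vanishes. In general, however, no factor exists. On two pipes with one Gaussian load, the bound at the unloaded end can hold with stationary probability arbitrarily close to one, and yet fail permanently with probability arbitrarily close to one.

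## 1. Introduction

Gas networks are planned with stationary models, although their loads change all the time. Gugat and Schuster [1] optimize a stationary network with compressors and require a random load vector to be feasible with probability $\alpha$. In their conclusion they ask for a dynamic model and for the relation between stationary and transient solutions. In this paper we study this relation for the probabilistic constraint itself. Suppose that at every instant the load has the distribution used in the stationary model, and that nothing is known about its dependence in time. How often is a pressure bound violated?

Several lines of work touch this question. Stationary feasibility probabilities are computed in [1, 2]. Time-dependent problems with a specified stochastic model are treated numerically in [3, 4], and pressure fluctuations in a linearized model are studied in [5]. A turnpike property for deterministic flows near a stationary state is proved in [6]. Closest to our work is the monotonicity principle of [7, 8]: loads that never exceed a given profile produce pressures at least as high as that profile does. It uses only the range of the loads, so it says nothing about Gaussian loads. Hyett et al. [9] suggest that probabilistic information should allow tighter bounds. We prove such bounds, and we show where they end.

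In Section 2 we introduce the friction-dominated model, with constant entry pressure and constant compressor ratios outside the cycles. Our measure of reliability is the expected fraction of time during which a lower pressure bound fails. Section 3 contains two comparison results for single load paths.

In Section 4 we derive guarantees that need only stationary computations and do not depend on the horizon. Theorem 6 holds on general networks. Theorem 8 gives the exact worst case at the node of a single random load, and with it the factor $\mathrm e$ for log-concave distributions. Theorem 9 treats the end of a pipeline with many consumers. Theorem 10 extends the factor $\mathrm e$ to all nodes in a limit of small fluctuations with independent factors.

In Section 5 we show that a small stationary violation probability alone guarantees nothing, already on the two-pipe graph of [1, Example 1]. Section 6 contains two numerical examples.

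Several ideas are borrowed. The solution theory follows Alt and Luckhaus [10] and Otto [11]. The step from paths to probabilities is that of the maximal ergodic inequality [12], and the resulting quantity is the buffered failure probability [13, 14]. The comparison of cumulative masses is known for nonlinear diffusion [15] and for traffic flow [16], and Theorem 9(b) uses the effective bandwidths of queueing theory [17]. The counterexample is inspired by multiscale constructions for $p$-harmonic functions [18, 19].

## 2. Mathematical Modeling

### 2.1. Model Description

We consider a connected directed graph with nodes $0,1,\dots,n$. Node $0$ is the entry and has the constant pressure $p_0>0$. (In [1] this pressure may be adapted to the load.) At node $v\ge1$ the load $b_v$ is withdrawn. Every edge is a pipe or a compressor. Cycles are allowed if they contain no compressor.

A pipe is identified with $[0,1]$. Its pressure $p$ and flow $q$ satisfy the isothermal Euler equations without the inertia terms (see, e.g., [20]):

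$$\nu p_t+q_x=0,\qquad \pi_x=-\phi\,q|q|,\qquad \pi:=p|p|. \tag{1}$$

The constants $\nu,\phi>0$ depend on the pipe, and $\nu$ is proportional to its volume. The stationary form of (1) is the Weymouth equation used in [1]. The signed square keeps the model defined for unbounded loads, and a negative pressure will always count as a violation. At the nodes the pressure is continuous and mass is conserved.

A compressor stores no gas and imposes $p_{out}=\sqrt u\,p_{in}$ with a constant $u\ge1$, whatever its flow. Let $\Pi$ be the product of the factors $u^{\pm1}$ on a path from the entry to a given point. We replace $(p,\nu,\phi)$ by $(p/\sqrt\Pi,\ \nu\sqrt\Pi,\ \phi/\Pi)$. This preserves (1) and makes the pressure continuous across compressors. So we can contract these edges, add the loads of merged nodes and rescale the pressure bounds. **From now on the graph consists of pipes only.**

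Let $\Gamma$ be the union of the pipes and $\|\cdot\|_r$ the norm of $L^r(\Gamma)$. Let $Y$ be the space of continuous functions on $\Gamma$ that vanish at the entry and belong to $W^{1,3/2}$ on every pipe. The weak form of the model is

$$\frac{d}{dt}\int_\Gamma\nu p\,w=\int_\Gamma q\,w_x-\sum_v b_v\,w(v)\qquad\forall w\in Y. \tag{2}$$

For $c\in\mathbb R^n$ there is a unique stationary state $(p^c,q^c)$. Its potential $\pi^c$ minimizes

$$J_c(\pi)=\int_\Gamma\tfrac23\phi^{-1/2}|\pi_x|^{3/2}+\sum_v c_v\pi(v)$$

on $p_0^2+Y$ and depends continuously on $c$. If $c\ge c'$, testing with $(\pi^c-\pi^{c'})_+$ shows $p^c\le p^{c'}$. The network starts in the stationary state for a vector $\mu$, which will be the mean load.

**Definition 1.** Let $b\in L^3_{loc}([0,\infty);\mathbb R^n)$ and put $b=\mu$ for $t<0$. A *solution* is a function $p$ with $p=p^\mu$ for $t<0$ and $\pi-p_0^2\in L^{3/2}_{loc}(\mathbb R;Y)$ that satisfies (2) in the sense of distributions. Here $q$ is defined by the second equation in (1).

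We will often use

$$\tfrac12(|y|+|z|)\le\frac{y|y|-z|z|}{y-z}\le|y|+|z|\qquad(y\ne z). \tag{3}$$

**Lemma 2.** *(a) Let $\psi$ be nondecreasing and Lipschitz with $\psi(0)=0$. Let $z=\bar p|\bar p|\in p_0^2+Y$ and $H(p)=\int_{\bar p}^{p}\psi(r|r|-z)\,dr\ge0$. Every solution satisfies*

$$\frac{d}{dt}\int_\Gamma\nu H(p)=\int_\Gamma q\,\psi(\pi-z)_x-\sum_v b_v\,\psi(\pi_v-z_v). \tag{4}$$

*(b) There is exactly one solution. For every $T$ it is the limit of the implicit Euler scheme in $L^3(0,T;C(\Gamma))$. The solutions for two loads $b,\tilde b$ satisfy*

$$\int_\Gamma\nu\,(p-\tilde p)_+(t)\le\int_0^t\sum_v(\tilde b_v-b_v)_+\qquad\text{for a.e. }t. \tag{5}$$

*Proof.* (a) By (2), $(\nu p)_t\in L^3_{loc}(\mathbb R;Y^*)$. Since $H$ is convex, $\int\nu\,[H(p(t))-H(p(t-h))]$ lies between the values of the functional $\nu(p(t)-p(t-h))$ at $\psi(\pi(t-h)-z)$ and at $\psi(\pi(t)-z)$. After division by $h$, both values converge in $L^1_{loc}$ to the right-hand side of (4). This argument does not use the relation between $q$ and $\pi$.

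(b) Take $\psi(r)=\min\{1,r_+/\varepsilon\}$. Apply (4) to $p(t)$ with $z=\tilde\pi(s)$. Apply it also to $\tilde p(s)$ with $z=\pi(t)$ and the function $-\psi(-r)$. The two flow terms have a nonpositive sum. For $\varepsilon\to0$ we get

$$(\partial_t+\partial_s)\int_\Gamma\nu\,(p(t)-\tilde p(s))_+\le\sum_v(\tilde b_v(s)-b_v(t))_+ .$$

Translations are continuous in $L^1$, so we may restrict this inequality to $s=t$. This gives (5) and uniqueness.

For existence let $b^i$ be the mean of $b$ over the $i$-th time step of length $\tau$. The Euler step minimizes the strictly convex coercive functional

$$J_{b^i}(\pi)+\tau^{-1}\int_\Gamma\nu\left(\tfrac23|\pi|^{3/2}-p^{i-1}\pi\right).$$

Testing with $\pi^i-\pi^\mu$ gives the discrete form of (4) for $\psi(r)=r$, with "$\le$". It bounds $\max_i\|p^i\|_3$ and $\tau\sum_i\|q^i\|_3^3$. By (3), the step functions $p^\tau$ are then bounded in $L^3(0,T;C^{1/6}(\Gamma))$, and the difference quotients of $\nu p^\tau$ are bounded in $L^3(0,T;Y^*)$.

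By the Aubin–Lions lemma for step functions [21], a subsequence converges in $L^3(0,T;C(\Gamma))$, and we may assume $q^\tau\rightharpoonup q^*$ in $L^3$. The limit satisfies (2), and hence (4), with $q^*$ in place of $q$. Comparison with the discrete inequality yields

$$\limsup\iint(-q^\tau)\,\pi^\tau_x\le\iint(-q^*)\,\pi_x$$

for almost every final time. Since $-q$ is a continuous increasing function of $\pi_x$, Minty's argument gives $q^*=q$. By uniqueness the whole family converges. $\square$

For $z=\pi^c$ we subtract the stationary equation from (4). With $D_c:=\phi\,(q|q|-q^c|q^c|)(q-q^c)\ge0$ this gives

$$\frac{d}{dt}\int_\Gamma\nu H(p)+\int_\Gamma\psi'(\pi-\pi^c)\,D_c=\sum_v(c_v-b_v)\,\psi(\pi_v-\pi_v^c). \tag{6}$$

### 2.2. Stochastic Uncertainty in the Loads

Let $\xi$ be the random load vector of the stationary model, with mean $\mu$ and $\mathbb E|\xi|^3<\infty$. Let lower bounds $p_v^{min}>0$ be given.

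**Definition 3.** A *load process* is a jointly measurable process $(b(t))_{t\ge0}$ such that every $b(t)$ has the distribution of $\xi$. The *stationary violation probability* and the *violation frequency* at node $v$ are

$$P_v:=\mathbb P(p_v^\xi<p_v^{min}),\qquad F_v(T):=\frac1T\int_0^T\mathbb P\big(p_v(t)<p_v^{min}\big)\,dt .$$

By (5) the solution depends measurably on the load path, so $F_v$ is well defined. We assume no continuity, mixing or joint Gaussianity in time.

For a real random variable $\zeta$ with continuous distribution function and $\alpha$-quantile $y$, the *conditional value-at-risk* is $\mathrm{CVaR}_\alpha(\zeta)=\mathbb E[\zeta\mid\zeta>y]$. A random variable with a log-concave density exceeds its mean with probability at least $1/\mathrm e$ [22, Lemma 5.4]. If $\zeta$ has a log-concave density, we apply this to the conditional distribution and obtain

$$\mathbb P\big(\zeta>\mathrm{CVaR}_\alpha(\zeta)\big)\ge(1-\alpha)/\mathrm e. \tag{7}$$

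## 3. Comparison of Transient and Stationary Gas Flow

The first lemma concerns the nodes and times at which the pressure is below a stationary level. There the loads must on average reach the corresponding stationary loads.

**Lemma 4.** *For $c\ge\mu$, every solution and every $T>0$,*

$$\int_0^T\sum_v\big(b_v(t)-c_v\big)\,\mathbb 1_{\{p_v(t)<p_v^c\}}\,dt\ge0. \tag{8}$$

*Proof.* Use (6) with $\psi(r)=-\min\{1,r_-/\varepsilon\}$. Since $p^\mu\ge p^c$, the nonnegative function $H(p)$ vanishes for $t<0$. So the integral of the right-hand side over $[0,T]$ is nonnegative. Let $\varepsilon\to0$. $\square$

If $b\le c$ at all times, the same proof gives $H(p)=0$, that is, $p\ge p^c$. This is the monotonicity principle of [7, 8].

Now let the network be a *pipeline*, so that $\Gamma=[0,n]$ and pipe $j$ is $[j-1,j]$. We put

$$Q(x,t)=\sum_{v\ge j}b_v(t)\ \text{ on pipe }j,\qquad m(x,t)=\int_x^n\nu p .$$

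Then $m_t=q-Q$. We compare $m$ with the mass of a profile that need not be a solution.

Fix $\kappa\in\{1,-1\}$. A *reference profile* is a function $\hat p(x,t)$ with $\hat p(0,t)=p_0$ and the two properties below. The quantities $\hat\pi,\hat q,\hat m$ are derived from $\hat p$ in the same way as $\pi,q,m$ from $p$.

- There is a locally finite partition of $[0,\infty)$ into intervals such that $\hat p,\hat p_t,\hat\pi_x$ extend continuously to each closed pipe times each closed interval.
- The function $\kappa\hat p$ jumps only downward in $x$, and $\kappa\hat m$ jumps only downward in $t$.

We define

$$X(t)=\max_x\kappa\,(Q+\hat m_t-\hat q)(x,t),\qquad W_0=\max_x\kappa\,(\hat m-m)(x,0),$$

$$W(t)=\max\Big\{W_0+\int_0^tX,\ \max_{0\le s\le t}\int_s^tX\Big\}. \tag{9}$$

So $W$ is the content of a queue with net input $X$. It is absolutely continuous, and $W'=X\,\mathbb 1_{\{W>0\}}$ almost everywhere.

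**Lemma 5.** *We have $\kappa(\hat m-m)(x,t)\le W(t)$. In particular, $\kappa\,p_n(t)\ge\kappa\,\hat p(n,t)$ for almost every $t$ with $W(t)=0$.*

*Proof.* Consider an Euler step inside one interval of the partition. It reads $m^i-m^{i-1}=\tau(q^i-Q^i)$. Hence $q^i$ is continuous and $\pi^i$ is $C^1$ on each closed pipe. Put

$$w^i=\kappa(\hat m(\cdot,t_i)-m^i),\qquad d=\kappa(\hat\pi(\cdot,t_i)-\pi^i).$$

Then $w^i(n)=0$, and $w^i_x$ has the sign of $-d$.

Suppose that $w^i$ has a positive maximum, attained at $y<n$. If $y>0$, then $d(y-)\le0\le d(y+)$. Since $d$ jumps only downward, $d(y+)=0$. For $y=0$ this holds by the boundary condition. Further $d_x(y+)\ge0$, because otherwise $w^i$ would increase to the right of $y$. By (1) this means $\kappa q^i(y+)\ge\kappa\hat q(y+,t_i)$. It follows that

$$w^i(y)-w^{i-1}(y)\le\int_{t_{i-1}}^{t_i}X+o(\tau),$$

uniformly in $i$. So in every case

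$$\max w^i\le\Big(\max w^{i-1}+\int_{t_{i-1}}^{t_i}X+o(\tau)\Big)_+ .$$

The functions $m^i$ are bounded in $W^{1,3}$, and their difference quotients in time are bounded in $L^3$. Thus they converge uniformly to $m$. We iterate the last inequality and let $\tau\to0$. This proves the claim interval by interval, since the jumps of $\hat m$ can only decrease $\kappa(\hat m-m)$. For the last statement, divide by $n-x$ and let $x\to n$. $\square$

## 4. Guarantees for the Probabilistic Constraints

***General Networks.*** The first guarantee holds for every distribution and does not involve the pipe volumes.

**Theorem 6.** *Let $c\ge\mu$ and $\omega\ge0$ be vectors in $\mathbb R^n$, and let $p_v^c\ge p_v^{min}$ whenever $\omega_v>0$. For every load process and every $T$,*

$$\sum_v\omega_vF_v(T)\le\sum_v\mathbb E\,(\xi_v-c_v+\omega_v)_+ . \tag{10}$$

*Proof.* Write $\mathbb 1_v$ for the indicator in (8). By Lemma 4,

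$$\int_0^T\sum_v\omega_v\mathbb 1_v\le\int_0^T\sum_v(\omega_v+b_v-c_v)\mathbb 1_v\le\int_0^T\sum_v(\omega_v+b_v-c_v)_+ .$$

A violation at a node with $\omega_v>0$ implies $\mathbb 1_v=1$. Now take expectations. $\square$

With equal weights, (10) also bounds the frequency with which at least one node is violated.

**Corollary 7.** *Let each $\xi_v$ be Gaussian with standard deviation $\sigma_v\ge0$, with any correlations. Suppose that the stationary state for $\mu+z\sigma$ satisfies the lower bounds, where $z>0$. With the standard normal distribution function $\Phi$,*

$$\sum_v\sigma_vF_v(T)\le\mathrm e\,(1-\Phi(z))\sum_v\sigma_v .$$

*Proof.* For a standard normal variable $N$ choose $y$ with $\mathbb E[N\mid N>y]=z$. Take $c=\mu+z\sigma$ and $\omega=(z-y)\sigma$ in (10). We have $\mathbb E(N-y)_+=(z-y)(1-\Phi(y))$, and $1-\Phi(y)\le\mathrm e(1-\Phi(z))$ by (7). $\square$

***One Random Load.*** In this case Theorem 6 is exact, on every network and for all pipe data.

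**Theorem 8.** *Let $\xi_k$ have a continuous distribution function, let all other loads be constant, and let $\alpha\in(0,1)$. The following statements are equivalent.*

*(i) $F_k(T)\le1-\alpha$ for every load process and every $T$.*

*(ii) The stationary state in which node $k$ has the load $\mathrm{CVaR}_\alpha(\xi_k)$ satisfies $p_k\ge p_k^{min}$.*

*If $\xi_k$ has a log-concave density, then always $F_k(T)\le\mathrm e\,P_k$. The constant $\mathrm e$ cannot be lowered, even for Gaussian loads.*

*Proof.* "(ii) ⇒ (i)". Let $y$ be an $\alpha$-quantile. In Theorem 6 take $c_k=\mathrm{CVaR}_\alpha(\xi_k)$ and $\omega_k=c_k-y$, and take $c_v=\mu_v$, $\omega_v=0$ elsewhere. The right-hand side of (10) equals $\mathbb E(\xi_k-y)_+=\omega_k(1-\alpha)$.

"(i) ⇒ (ii)". Suppose that (ii) fails. By continuity there is a bounded interval $I$ with $\mathbb P(\xi_k\in I)>1-\alpha$ such that $p_k^c<p_k^{min}$ for $c=\mathbb E[\xi\mid\xi_k\in I]$. Let $f$ be a 1-periodic function whose values are distributed like $\xi_k$ given $\xi_k\in I$.

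With probability $\mathbb P(\xi_k\in I)$ put $b_k(t)=f(t/\tau+s)$, where $s$ is uniform on $[0,1]$. Otherwise let $b_k$ be constant, drawn from the complementary conditional distribution. This is a strictly stationary load process.

Fix one of the periodic paths. A bar denotes the upper limit of averages over $[0,T]$ for $T\in\tau\mathbb N$, and the constants below do not depend on $\tau$ or $s$. We use (6) with $\psi(r)=r$. By (3) and (1),

$$\mathcal D:=\int_\Gamma D_c\ge C^{-1}\|q-q^c\|_3^3,\qquad\|\pi\|_\infty\le C(1+\|q\|_3^2).$$

So Young's inequality gives $\overline{\|q\|_3^3}\le C$, and we have

$$\overline{\mathcal D}\le\overline{(c_k-b_k)\,\pi_k}. \tag{11}$$

Let $\chi\ge0$ be smooth with integral 1, supported inside one pipe within distance $\ell$ of node $k$. Put $\rho(t)=\int\chi p$. Then $\rho|\rho|$ is a value of $\pi$ within that distance, so

$$\big|\pi_k-\rho|\rho|\big|\le C\ell^{1/3}\|q\|_3^2 .$$

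By (2), $|(\rho|\rho|)'|\le C_\ell(1+\|q\|_3^2)$. The primitive of $c_k-b_k$ is $O(\tau)$ and vanishes on $\tau\mathbb N$. Integration by parts in (11) therefore gives $\overline{\mathcal D}\le C\ell^{1/3}+C_\ell\tau$.

Hence $\overline{\mathcal D}\to0$ as $\tau\to0$. Since $|\pi_k-\pi_k^c|\le C(\mathcal D^{1/3}+\mathcal D^{2/3})$, the long-run fraction of time with $p_k<p_k^{min}$ tends to 1, uniformly in $s$. By Fatou's lemma, (i) fails.

Now let the density be log-concave, and let $1-\alpha>\mathrm eP_k$. If (ii) failed, all larger loads would violate the bound too, and (7) would give $P_k\ge(1-\alpha)/\mathrm e$. So (i) holds for every such $\alpha$, which proves $F_k\le\mathrm eP_k$.

For a standard normal variable with $\alpha$-quantile $y$ we have $\mathrm{CVaR}_\alpha=y+1/y+O(y^{-3})$. Thus the quotient of the two sides of (7) tends to 1 as $\alpha\to1$. Choosing $p_0$ and $p_k^{min}$ so that (ii) just fails shows that $\mathrm e$ is optimal. $\square$

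Theorem 8 reduces a transient optimization problem to a stationary one. For any cost function $K$, the problem

$$\min_{p_0,u}K(p_0,u)\quad\text{subject to}\quad F_k(T)\le1-\alpha\ \text{ for all load processes and all }T$$

has the same feasible set as the deterministic stationary problem with the load $\mathrm{CVaR}_\alpha(\xi_k)$. On trees that set is given by explicit inequalities, as in [1].

***Pipelines.*** Theorem 6 gives every consumer a separate reserve. For the end of a pipeline the reserves can be pooled.

**Theorem 9.** *Consider a pipeline and an arbitrary load process.*

*(a) Let $c\ge\mu$ with $p_n^c\ge p_n^{min}$, and put $X=\max_j\sum_{v\ge j}(\xi_v-c_v)$. For every $T$,*

$$F_n(T)\le\inf_{\lambda\ge0}\mathbb E\,(1+\lambda X)_+ . \tag{12}$$

*If the process is strictly stationary, the same bound holds for $\mathbb P(p_n(t)<p_n^{min})$ at almost every $t$.*

*(b) Let the components of $\xi$ be independent, let $\lambda,\varrho>0$, and suppose that*

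$$c_v=\lambda^{-1}\log\mathbb E\,\mathrm e^{\lambda\xi_v}+\varrho\,\mathbb 1_{\{v=n\}}$$

*is finite. If $p_n^c\ge p_n^{min}$, then $F_n(T)\le\mathrm e^{1-\lambda\varrho}$.*

The right-hand side of (12) is the buffered probability of the event $X>0$ [14]. In (b), independence is needed only at equal times.

*Proof.* (a) Use Lemma 5 with $\kappa=1$ and $\hat p=p^c$. Then $W_0=0$, every $X(t)$ has the distribution of $X$, and a violation implies $W(t)>0$. Since $\int_0^TX(t)\mathbb 1_{\{W>0\}}\,dt=W(T)\ge0$, we get

$$\int_0^T\mathbb 1_{\{W>0\}}\,dt\le\int_0^T(1+\lambda X(t))_+\,dt .$$

Taking expectations gives (12). For a stationary process, (9) shows that $\mathbb P(W(t)>0)$ is nondecreasing in $t$. So it is bounded by the limit of its time averages.

(b) Jensen's inequality gives $c\ge\mu$. The variables $\exp\big(\lambda\varrho+\lambda\sum_{v\ge j}(\xi_v-c_v)\big)$ for $j=n,\dots,1$ form a martingale with mean 1. By Doob's inequality, $\mathbb P(X>y)\le\mathrm e^{-\lambda(\varrho+y)}$. Hence

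$$\mathbb E(1+\lambda X)_+=\lambda\int_{-1/\lambda}^\infty\mathbb P(X>y)\,dy\le\mathrm e^{1-\lambda\varrho}.\qquad\square$$

***Small Fluctuations.*** We return to general networks. The error term in the next theorem is uniform over all time scales of the loads.

**Theorem 10.** *Fix a network and $\mu$ such that $p^\mu>0$ and $q^\mu\ne0$ on every pipe. Fix a matrix $L$ with nonnegative entries. Let $b(t)=\mu+\delta L\zeta(t)$, where the $\zeta_j$ are independent processes and every $\zeta_j(t)$ is standard normal. Then at every node $k$*

$$F_k(T)\le\mathrm e\,P_k+o(1)\qquad(\delta\downarrow0),$$

*uniformly in $T$, in $p_k^{min}$ and in the processes $\zeta_j$.*

*Proof.* Write $\theta=\pi-\pi^\mu$, $\mathcal D=\int D_\mu$ and $\langle f\rangle=T^{-1}\int_0^T\mathbb Ef\,dt$.

*Step 1: linearization.* Since $q^\mu\neq0$, (3) gives

$$\mathcal D\ge C^{-1}\big(\|q-q^\mu\|_2^2+\|q-q^\mu\|_3^3\big),\qquad\|\theta\|_\infty+\|\theta_x\|_{3/2}\le C(\mathcal D^{1/2}+\mathcal D^{2/3}).$$

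From (6) with $\psi(r)=r$ and Young's inequality we get $\langle\mathcal D\rangle\le C\delta^2$ for $\delta\le1$. Thus $\langle\|\theta_x\|_{3/2}\rangle\le C\delta$.

Put $a=\nu/(2p^\mu)$ and $d=1/(2\phi|q^\mu|)$. Taylor's formula gives

$$\nu(p-p^\mu)=a\theta+R_1,\qquad q-q^\mu=-d\,\theta_x+R_2,$$

with $|R_1|\le C(p-p^\mu)^2\le C\min\{\theta^2,|\theta|\}$ and $|R_2|\le C(q-q^\mu)^2$. Therefore $\|R_1\|_1+\|R_2\|_1\le C\mathcal D$.

*Step 2: duality.* Let $\mathcal A$ be the positive definite operator in $L^2(\Gamma,a\,dx)$ that belongs to the form $\int d\,w_x^2$ with $w(0)=0$. This is a Dirichlet form, so its semigroup preserves positivity. The Green function $G(\cdot,v)$ is continuous, and it is positive on the component of $\Gamma\setminus\{0\}$ that contains $v$.

Choose $\chi$ as in the proof of Theorem 8, now with $\int a\chi=1$, and let $h(r)=\mathrm e^{-r\mathcal A}\chi\ge0$. Since $\chi$ lies in the domain of every power of $\mathcal A$, the norms $\|h_x(r)\|_\infty$ and $\|\mathcal Ah(r)\|_\infty$ are bounded and decay exponentially.

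We test the difference of (2) and the stationary equation at time $s$ with $h(t-s)$. The terms linear in $\theta$ cancel, except at $s=t$. This gives

$$\int_\Gamma a\chi\,\theta(t)=-\delta Z(t)+R(t),\qquad Z(t)=\sum_j\int_0^th_j(r)\,\zeta_j(t-r)\,dr .$$

Here $h_j(r)=\sum_vL_{vj}h(r,v)\ge0$, and $\langle|R|\rangle\le C_\ell\delta^2$ by Step 1. The left-hand side differs from $\theta_k(t)$ by at most $\ell^{1/3}\|\theta_x\|_{3/2}$. As $\ell\to0$,

$$\int_0^\infty h_j=\sum_vL_{vj}(\mathcal A^{-1}\chi)(v)\ \longrightarrow\ g_j:=\sum_vL_{vj}G(k,v).$$

*Step 3: convex order.* Let $N$ be standard normal. By Jensen's inequality, the $j$-th term of $Z(t)$ is dominated in the convex order by $N\int_0^\infty h_j$. The terms are independent, so they can be replaced one at a time. Letting first $\delta\to0$ and then $\ell\to0$, we obtain, uniformly in $y$,

$$\big\langle(-\theta_k/\delta-y)_+\big\rangle\le\mathbb E(|g|N-y)_++o(1). \tag{13}$$

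If $g=0$, no random load lies in the component of $k$, and $F_k=P_k$. So let $g\neq0$ and put $z=(\pi_k^\mu-(p_k^{min})^2)/\delta$. The implicit function theorem for the stationary equations gives $(\pi_k^\mu-\pi_k^\xi)/\delta\to|g|N$ in distribution. Thus $P_k=\mathbb P(|g|N>z)+o(1)$, uniformly in $z$.

For $z\le0$ the claim follows from $\mathrm e/2>1$. For $z>0$ choose $y$ such that $|g|N$ has conditional mean $z$ above $y$. By Markov's inequality, (13) and (7),

$$F_k(T)\le\mathrm e\,\mathbb P(|g|N>z)+\frac{o(1)}{z-y}.$$

For $z\le z_0$ the difference $z-y$ is bounded below. For $z>z_0$ use the bound at $z_0$. Finally let $z_0\to\infty$. $\square$

## 5. Failure of the Guarantee on Two Pipes

It is natural to expect that a small $P_k$ always implies a small $F_k$, since pipes store gas and smooth the loads. The next theorem shows that this is false. It applies to Gaussian distributions, and also to bounded ones for which all pressures stay positive.

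**Theorem 11.** *Consider a pipeline with two pipes, the random load $\xi_1$ at node 1 and no load at node 2. Fix $p_0,\nu_1,\nu_2,\phi_1$ and $p_2^{min}$ such that $P_2>0$, and note that $P_2$ does not depend on $\phi_2$. For every $\varepsilon\in(0,1)$ and all sufficiently large $\phi_2$ there are a strictly stationary load process and a time $t_0$ such that*

$$\mathbb P\big(p_2(t)<p_2^{min}\ \text{ for almost all }t\ge t_0\big)\ge1-\varepsilon .$$

The reason is the quadratic friction. Pulses of high inlet pressure that fill a fraction $\eta$ of the time raise the pressure deep in a pipe only by $o(\eta)$. So we can fill the gaps between the pulses with faster pulses, and repeat this on the order of $1/\eta$ times. In the end the inlet pressure is almost always high, while the far end stays low. The next lemma makes this precise.

**Lemma 12.** *Let $0<p_-<p_*<p_+$ and $0<\vartheta\le1$. There is a time-periodic function $\hat p\ge p_-$ on $[0,1]\times\mathbb R$ with the following properties. It is $C^1$ up to the boundary on each of finitely many time intervals per period. The function $M=\int_x^1\hat p$ jumps only upward in time. Moreover:*

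*(i) $-(\hat p^2)_x\le M_t|M_t|-\varepsilon_0$ for some $\varepsilon_0>0$.*

*(ii) $\hat p(1,t)<p_*$ for all $t$.*

*(iii) $\hat p(0,t)\ge p_+$, except on finitely many intervals per period, which fill at most the fraction $\vartheta/2$ of it.*

*Proof.* Let $\mathcal P(r)=\max\{2\rho r: p_-\le\rho\le7p_+\}$. This function is subadditive and positively homogeneous. We call

$$\mathcal R(U)=\mathcal P(U_{xx})-U_t|U_t|$$

the *defect* of $U$.

*Step 1: one block.* Put $A=112p_+$. Choose $0<\gamma\le1/3$ with $A\gamma^2\le2p_-$, and let $\beta=1+\gamma/2$. For

$$B(x,t)=\frac{At^2}{x^2+t^{2\beta}},\qquad s=\frac{x^2}{t^{2\beta}}$$

we compute

$$B_t=At^{1-2\beta}\frac{2s-\gamma}{(1+s)^2},\qquad B_{xx}=At^{2-4\beta}\frac{6s-2}{(1+s)^3}.$$

So $\mathcal R(B)\le0$ is equivalent to

$$A(2s-\gamma)|2s-\gamma|\ge(1+s)\,\mathcal P(6s-2).$$

We check this in three ranges.

- For $s\le\gamma/2$, the left side is at least $-A\gamma^2$ and the right side is at most $-2p_-$.
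- For $\gamma/2\le s\le1/3$, the left side is nonnegative and the right side is nonpositive.
- For $s\ge1/3$, the left side is at least $As^2$. The right side is at most $112p_+s^2$, because $(1+s)(6s-2)\le8s^2$.

For $0<\eta<1/4$ let

$$B^\eta(x,t)=\frac{At^2}{(x+(2\eta)^\beta)^2}.$$

Then $\mathcal R(B^\eta)\le0$, since $4A\ge84p_+$. Also $B^\eta\le B$ at $t=2\eta$.

Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. For $x\ge0$ we define the *block*

$$U(x,t)=\chi(x)\chi(t)\cdot\begin{cases}B^\eta(x,t),&\eta\le t<2\eta\quad(\text{pulse}),\\ B(x,t),&2\eta\le t\le1\quad(\text{decay}).\end{cases}$$

It is nonnegative, jumps upward at $t=2\eta$ and vanishes at $t=1$. Where $x\ge1/2$ or $t\ge1/2$, the derivatives $U_t,U_x,U_{xx}$ are bounded independently of $\eta$. With $h=\frac A2(2\eta)^{2-3\beta}$ we have $-B_x^\eta\le4h$ in the pulse and $-B_x\le At^{2-3\beta}\le2h$ in the decay. So there is a constant $C_0>0$, independent of $\eta$, with

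$$\mathcal R(U)\le C_0\mathbb 1_{[0,1]}(x),\qquad0\le-U_x\le4h+C_0 .$$

At $x=0$ we have $-U_x\ge h$ in the pulse and $U_x=0$ in the decay.

Put $a=p_+/h$ and $N=\lceil\eta^{-1}\log(2/\vartheta)\rceil$. Then $Na=O(\eta^{3\gamma/2})$. We fix $\eta$ so small that

$$aC_0\le p_+,\qquad NaC_0<p_-(p_*-p_-). \tag{14}$$

A *block of width $\ell$* is a time translate of $a\ell\,U(x/\ell,\,t/\sqrt{a\ell^3})$. Its defect is at most $aC_0\ell^{-1}\mathbb 1_{[0,\ell]}$, and its time derivative is $O(\ell^{-1/2})$. Its negative $x$-derivative lies in $[0,5p_+]$, and at $x=0$ it is at least $p_+$ during the pulse.

*Step 2: nesting.* Let $U_1$ be the periodic repetition of a block of width $\ell_1=1/2$. Given $U_{i-1}$, cut each of its decay intervals into the same number of equal parts. Let $U_i$ consist of one block on each part, and let it vanish at all other times. The width $\ell_i$ is determined by the length of the parts and can be made as small as we wish.

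Put $S=U_1+\dots+U_N$. This function jumps only upward in time. The times outside all pulses fill at most the fraction $(1-\eta)^N\le\vartheta/2$ of a period.

For real $y,z$ we have

$$(y+z)|y+z|\ge y|y|+z|z|-2|y||z| .$$

So adding $U_i$ to the earlier terms increases the defect by at most $\mathcal R(U_i)+O(\ell_i^{-1/2})\mathbb 1_{[0,\ell_i]}$, with a constant that does not depend on $\ell_i$. If the widths decrease fast enough, then

$$\mathcal R(S)\le g_0(x):=\sum_{i=1}^N\frac{2aC_0}{\ell_i}\mathbb 1_{[0,\ell_i]}(x). \tag{15}$$

We also require $\ell_i\sum_{j<i}\|(U_j)_{xx}\|_\infty\le p_+$. Given $(x,t)$, let $i$ be the last index with $x<\ell_i$ that has a block at time $t$. (If there is none, $S_x=0$.) All earlier terms are in their decay phase, so their $x$-derivatives vanish at $x=0$. At $x$ they contribute at most $p_+$ to $-S_x$. Hence $0\le-S_x\le6p_+$.

*Step 3: correction.* By (14), $\int g_0=2NaC_0<2p_-(p_*-p_-)$. Choose $\varepsilon_0>0$ and a continuous function $g\ge g_0+\varepsilon_0$ that still satisfies $\int_0^1g<2p_-(p_*-p_-)$. Define

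$$\hat p=p_--S_x+\frac1{2p_-}\int_0^xg .$$

Then $p_-\le\hat p\le7p_+$, the difference $M-S$ does not depend on $t$, and (ii) and (iii) hold. By (15),

$$-(\hat p^2)_x=2\hat pS_{xx}-\frac{\hat p}{p_-}\,g\le\mathcal P(S_{xx})-g\le M_t|M_t|-\varepsilon_0 .$$

This is (i). $\square$

*Proof of Theorem 11.* Put $p_*=p_2^{min}$. The stationary potential at node 2 for the load $y$ is $f(y)=p_0^2-\phi_1y|y|$. Since $P_2>0$, there is $c_1$ with $f(c_1)<p_*^2$ and $\vartheta:=\mathbb P(\xi_1\ge c_1)>0$. Choose $c_0\le c_1$ with $\mathbb P(\xi_1<c_0)\le\varepsilon$. Then choose $0<p_-<p_*<p_+$ with

$$p_-^2>f(c_1),\qquad p_+^2>f(c_0). \tag{16}$$

On pipe 2 take the profile from Lemma 12. Choose a smooth function $r(t)\in[p_-,p_+]$ with the same period. It shall equal $p_-$ on the exceptional intervals in (iii), and $p_+$ outside a set $I$ that fills at most the fraction $\vartheta$ of each period. On pipe 1 put

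$$\hat p^2=(1-x)\,p_0^2+x\,r(t)^2 .$$

Then $\hat p$ jumps upward at node 1, so it is a reference profile for $\kappa=-1$.

Let $b_1$ be a function with the same period, whose values are distributed like $\xi_1$ given $\xi_1\ge c_0$. By the choice of $\vartheta$ we can arrange these values so that $b_1\ge c_1$ on $I$. By (16), $\hat q-b_1$ is then bounded above on pipe 1 by a negative constant that does not depend on $\phi_2$.

Now replace $t$ by $t/(\nu_2\sqrt{\phi_2})$ in both $\hat p$ and $b_1$. On pipe 1 we get $\hat m_t=O(\phi_2^{-1/2})$. On pipe 2 we have $Q=0$, and (i) becomes

$$\phi_2\,\hat q|\hat q|\le\phi_2\,\hat m_t|\hat m_t|-\varepsilon_0 .$$

So for large $\phi_2$, the function $X=\max_x(\hat q-Q-\hat m_t)$ is bounded above by a negative constant. Hence $W$ vanishes after a time $t_0$, which can be chosen uniformly for all time shifts of $(\hat p,b_1)$. Lemma 5 and (ii) give $p_2(t)<p_*$ for almost all $t\ge t_0$.

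With probability $\mathbb P(\xi_1\ge c_0)$ use this load with a uniform random phase. Otherwise use a constant load, drawn from the distribution of $\xi_1$ given $\xi_1<c_0$. This process has all required properties. $\square$

By (5), the violation persists if node 2 receives a positive load. For a continuous distribution, a sufficiently small such load changes $P_2$ arbitrarily little.

## 6. Numerical Examples

*Example 1.* Let one load be Gaussian, as in Theorem 8. The stationary constraint requires a capacity of $\mu_k+z_{stat}\sigma_k$ at its node, and the transient constraint requires $\mu_k+z_{trans}\sigma_k$. The last column gives the supremum of $F_k$ for a network that just meets the stationary constraint.

| $\alpha$ | $z_{stat}$ | $z_{trans}$ | $\sup F_k$ |
|---|---|---|---|
| 0.90 | 1.282 | 1.755 | 0.246 |
| 0.99 | 2.326 | 2.665 | 0.026 |

*Example 2.* Consider a pipeline with $n=100$, $\phi=1$ and loads that are independent $\mathcal N(1,0.3^2)$ at each instant. For the mean load, the squared pressure drops by $\Delta=\sum_{j=1}^{100}j^2=338350$. We ask how large $p_0^2-(p_n^{min})^2$ must be for $\alpha=0.99$.

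Let $S_j$ be the sum of the last $j$ loads. Up to the negligible event of a backward flow, the stationary drop is $\sum S_j^2\ge\Delta+2\sum j(S_j-j)$. The 0.99-quantile of the right-hand side is about $1.15\,\Delta$.

In Theorem 9(b) take $\lambda=1.4$ and $\varrho=4.01$, so that $\mathrm e^{1-\lambda\varrho}<0.01$. The drop for the load $c$ is

$$\sum_{j=1}^{100}(1.063\,j+4.01)^2<1.27\,\Delta .$$

So $1.27\,\Delta$ suffices for all pipe volumes, horizons and time dependencies. The monotonicity principle would require $3.61\,\Delta$, even if the loads were cut off at three standard deviations.

## 7. Conclusion

We have related stationary probabilistic constraints to the nonlinear transient flow without prescribing how the loads depend on time. At the node of a single random load, the exact correction is to replace the quantile by the conditional value-at-risk. For several random loads, Theorems 6 and 9 give explicit guarantees from one stationary computation. Theorem 11 shows that the stationary probability alone is not such a guarantee. It is a statement about the model, and we do not claim that its pipe data are realistic.

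Some questions remain open. We do not know the exact worst case for several random loads, and we do not claim that Theorems 6 and 9 are sharp there. Our guarantees concern the frequency of violations, not the probability that none occurs on the whole horizon. Time-dependent controls and the Euler equations with inertia are not covered.
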